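\documentclass{llncs}
\usepackage{amsmath,amssymb,float}
\renewenvironment{proof}{\noindent{\bf Proof:}\ }{\qed\par\vskip 2mm}
\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\flr}[1]{\lfloor #1\rfloor}
\newcommand{\cel}[1]{\lceil #1\rceil}

\title{Saving Many Colors in Constant Rounds\\
on the Congested Clique and in MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ have $n$ nodes, maximum degree $\Delta$, clique number $\omega$, and
chromatic number $\chi=\Delta+1-k$. We give two randomized algorithms.
(I) On the Congested Clique, with the usual unlimited local computation, $G$ can
be colored with $\chi+O(k^2/\Delta)$ colors in $O(1)$ rounds, provided
$k\le\sqrt n$. This covers every graph with $\Delta\le\sqrt n$. The coloring is
optimal if $k<\sqrt\Delta/10$.
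(II) For an absolute constant $\eps>0$ and any fixed $\beta>0$, $G$ can be colored
with at most $\max\{\Delta+1-\flr{\eps\Delta},\,0.51(\Delta+1)+0.49\,\omega\}$
colors in $O(1)$ rounds. This holds on the Congested Clique if
$\Delta\le n^{1-\beta}$. It holds in MapReduce, with polynomial-time machines of
memory $O(n^{1+\beta})$, if $G$ has $n^{1+\Omega(1)}$ edges.

Earlier constant-round Congested Clique algorithms for general graphs use
$\Delta+1$ or $\Delta$ colors. Ours go past the Molloy--Reed threshold of about
$\Delta-\sqrt\Delta$ colors and can save a constant fraction of the palette. On
graphs with $n^{1+\Omega(1)}$ edges they also run with $n^{1-\Omega(1)}$ memory per
machine, the number of colors saved then being capped in terms of the memory.
\end{abstract}

\section{Introduction}

In the \textit{Congested Clique}, every two nodes may exchange a short message in
every round, so that bandwidth is the only obstacle to fast computation. In
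\textit{MapReduce}, the memory of a single machine plays the same role. Hegeman
and Pemmaraju \cite{HP} connected the two models by a simulation theorem and used
graph coloring as their case study. They computed an $O(\Delta)$-coloring on the
Congested Clique in expected $O(1)$ rounds for $\Delta\ge\log^4 n$, and in
$O(\log\log\log n)$ rounds for smaller $\Delta$. From this they derived a
constant-round MapReduce algorithm for non-sparse graphs.

Constant running time has since been achieved with $\Delta+1$ colors
\cite{CFGUZ,CDP} and, for large enough degree, with $\Delta$ colors \cite{FHM}.
What is left to improve is the number of colors. Call $k=\Delta+1-\chi(G)$ the
\textit{deficit} of $G$; it is the number of colors that an optimal coloring saves
over the greedy bound. Molloy and Reed \cite{MR} showed that, for large $\Delta$,
colorability is governed by local obstructions up to a deficit of about
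$\sqrt\Delta$. Beyond this threshold optimal coloring is NP-hard even for constant
$\Delta$ \cite{EHK}, and it is a global problem in the $\mathcal{LOCAL}$ model
\cite{BE}.

We show that the cost of crossing the threshold grows gradually. As long as
$k\le\sqrt n$, a constant number of rounds suffices to save all but
$O(k^2/\Delta)$ of the $k$ colors.

\subsection{Models}

The input is a graph $G=(V,E)$ with $n$ nodes and $m$ edges. ``With high
probability'' (w.h.p.) means with probability $1-O(n^{-a})$ for any desired
constant $a$.

\paragraph{The Congested Clique Model.} Each node starts out knowing its incident
edges. In a round it performs unlimited local computation and sends one word of
$O(\log n)$ bits to each other node. By Lenzen's theorem \cite{Lenzen}, any set of
messages can be delivered in $O(1)$ rounds if each node sends and receives $O(n)$
words.

\paragraph{The MapReduce Model.} The edges are spread over machines that each
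store, send, and receive $O(S)$ words per round. The class $\mathcal{MRC}^0$
\cite{KSV} requires $O(1)$ rounds, polynomial local time, and that both $S$ and
the number of machines be $O(N^{1-\Omega(1)})$ on inputs of size $N$. We say so
explicitly when we drop the bound on local time.

Sorting and prefix sums on $N$ words take $O(1)$ rounds and $O(N)$ total memory
when $S\ge N^{\Omega(1)}$ \cite{GSZ}. Hence so do ranking and aggregating records
by key, copying a value to all records with a given key, and packing subproblems
of size $O(S)$ onto machines. We call these the \textit{standard operations}. By
Lenzen's theorem, a round with $S=n$ and total memory $O(n^2)$ can be simulated in
$O(1)$ rounds of the Congested Clique (see \cite{BDH}).

\subsection{Contributions}

Our main result (Theorem \ref{thm:cc}) is a randomized $O(1)$-round Congested
Clique algorithm with the following guarantee, in which $\eps>0$ is a small
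absolute constant. If the deficit $k$ is at most $\min\{\eps\Delta,\sqrt n\}$,
the number of colors is at most
\[\chi(G)+\flr{100k^2/\Delta}.\]
The algorithm does not need to know $\chi(G)$, and there is no lower bound on
$\Delta$ in terms of $n$. It is optimal for $k<\sqrt\Delta/10$ and uses
$\chi(G)+O(1)$ colors for $k=O(\sqrt\Delta)$ within the stated range. It saves
$(1-o(1))k$ colors whenever $k=o(\Delta)$ and $k\le\sqrt n$.

This algorithm uses super-polynomial local time. That cannot be avoided unless NP
has randomized polynomial-time algorithms, since joining an arbitrary $j$-node
graph to a clique on $200j^2$ nodes gives a graph with $k<\sqrt\Delta/10$.

A second variant competes with the clique number $\omega$. For fixed $\beta>0$ and
$\Delta\le n^{1-\beta}$, it takes $O(1)$ rounds and uses at most
\[\max\{\Delta+1-\flr{\eps\Delta},\ 0.51(\Delta+1)+0.49\,\omega\}\]
colors. On graphs with $n^{1+\Omega(1)}$ edges, and with no upper bound on
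$\Delta$, finding such a coloring is in $\mathcal{MRC}^0$. On these graphs both
variants also run with $O(m)$ total memory and $n^{1-\Omega(1)}$ memory per
machine, subject to a cap on the savings that depends on the memory (Theorem
\ref{thm:mr}).

\subsection{Related Work}

Chang et al.~\cite{CFGUZ} gave a randomized $O(1)$-round $(\Delta+1)$-list
coloring algorithm for the Congested Clique. Czumaj et al.~\cite{CDP} gave a
deterministic one, and Coy et al.~\cite{CCDM} handled lists of size $\deg+1$.
Fischer et al.~\cite{FHM} obtained $\Delta$-colorings in $O(1)$ rounds when
$\Delta\ge\log^{4+\Omega(1)}n$. Flin and Halld\'orsson \cite{FH} reached
$\Delta-1$ colors in the related semi-streaming model. The constant-round results
known to us that use fewer colors assume sparsity, such as small degeneracy
\cite{BCG} or the absence of triangles \cite{AA}.

In the $\mathcal{LOCAL}$ model, Bamas and Esperet \cite{BE} and Flin et
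al.~\cite{FHJM} color optimally down to the Molloy--Reed threshold. The latter take
$\widetilde O(\log^4\log n)$ rounds, or $O(\log^*n)$ rounds if
$\Delta\ge\log^{50}n$, with messages of unbounded size. They are exact for deficits
about ten times as large as those for which we are exact. Reed \cite{Reed} proved
that $\chi$ is at most a nontrivial convex combination of $\Delta+1$ and $\omega$,
and \cite{BE} contains a $\mathcal{LOCAL}$ algorithm for bounds of this kind. The
novelty of our second variant is therefore its round complexity.

We borrow several ideas. The decomposition into dense sets, the use of matchings
in their complements, the contraction of their color classes, and the random trial
that creates repeated colors are due to Reed \cite{Reed} and Molloy and Reed
\cite{MR}. Finding dense sets by sampling follows Assadi et al.~\cite{ACK}. Random
color groups come from \cite{HP,CFGUZ}. King and Reed \cite{KR} shortened the proof
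of Reed's theorem using independent sets that meet all large cliques, and our use
of strong colorings is in the same spirit. For low degrees we use the split
palettes and fresh budgets of \cite{FHJM}.

We depart from \cite{MR,FHJM} in two ways. We split large color classes, which is
the source of the term $k^2/\Delta$. We also finish the dense sets \textit{before}
the sparse nodes. They then need protection from the random trial only, and a
simple cancellation rule provides it even when $k$ is linear in $\Delta$.

\section{Coloring on the Congested Clique}
\label{sect:cc}

Fix $\delta=10^{-3}$ and $\theta=\delta/10$. We choose a sufficiently small
constant $\tau>0$, then a sufficiently large $\Delta_0$, and then a sufficiently
small $\eps>0$, with $\eps\le\min\{\tau,1/\Delta_0\}$. Put $t=\tau\Delta$.
Constants hidden in expressions involving $t$ or $\tau$, such as $O(t)$, do not
depend on $\tau$. Until Theorem \ref{thm:cc} we assume $\Delta\ge\Delta_0$. A
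probability is \textit{negligible} if it is $\exp(-\Delta^{\Omega(1)})$. Let
\[f(j)=\Delta+1-j+\flr{100j^2/\Delta}.\]
This function is non-increasing on the integers $0\le j\le\eps\Delta$.

We use the following theorem on strong colorings. Existence was proved by Alon
\cite{Alon} for some constant in place of $10$ and by Haxell \cite{Haxell} for
$3$. Harris and Srinivasan \cite{HS} gave an algorithm for $256/27$.

\begin{proposition}\label{prop:strong}
Let the nodes of a graph of maximum degree at most $d$ be partitioned into blocks
of the same size $b\ge10d$. There is a proper $b$-coloring in which every block
receives all $b$ colors, and one can be found in expected polynomial time.
\end{proposition}

We also use standard facts on negative association \cite{DR}. When balls choose
bins independently, the indicators ``ball $i$ is in bin $j$'' are negatively
associated, and so are increasing functions of disjoint sets of these indicators.
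Chernoff bounds hold for sums of negatively associated indicators, and for sums of
independent hypergeometric variables.

A node is \textit{sparse} if its neighborhood spans at most
$\binom\Delta2-t\Delta$ edges. A set $D\subseteq V$ is a \textit{cluster} if
\begin{itemize}
\item[(C1)] $|D|=\Delta\pm O(t)$, and $O(t\Delta)$ edges leave $D$;
\item[(C2)] each node of $D$ has at least $(1-3\delta)\Delta$ neighbors in $D$;
\item[(C3)] each other node has at most $(1-\delta)\Delta$ neighbors in $D$.
\end{itemize}
An \textit{anti-edge} is a non-adjacent pair inside a cluster, and an
\textit{anti-matching} is a set of disjoint anti-edges. By (C1) and (C2), each node
lies in at most $4\delta\Delta$ anti-edges. A partition of $D$ into independent
sets, called \textit{classes}, is \textit{thin} if at most $\Delta/50$ edges join
any one class to $V\setminus D$. By (C2), classes of size at most $3$ always meet
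this requirement.

Algorithm \textsc{SaveCol} finds a thin partition of each cluster and contracts
the classes, which turns the clusters into cliques with few external edges per
node. One random trial gives the remaining nodes spare colors. The cliques are
then cut into color groups, each small enough for one machine to color by
Proposition \ref{prop:strong}. The remaining nodes come last. There are two
variants, which differ only in Step 2: variant A competes with $\chi$ and variant
B with $\omega$.

\begin{algo}
\textbf{Input:} A graph $G$ of maximum degree $\Delta$ and an integer
$0\le K\le\eps\Delta$\\
\textbf{Output:} A proper coloring of $G$
\begin{enumerate}
\item Find disjoint clusters that contain all non-sparse nodes.
\item Find a thin partition of each cluster. Let $q$ be the maximum of
$\Delta+1-K$ and the numbers of classes of these partitions.
\item Contract the classes and complete each cluster to a clique on $q$ nodes.
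Call the result $H$.
\item Color some nodes of $H$ by a random trial with a small palette.
\item Distribute the uncolored clique nodes among color groups, and color each
group at one machine by strong colorings.
\item Distribute the remaining nodes among new color groups, and color each group
greedily at one machine.
\item Give each node of $G$ the color of its image in $H$.
\end{enumerate}
\caption{\textsc{SaveCol}}
\end{algo}

We now specify and analyze the steps in order.

\paragraph{Step 1.} Put each node in a set $R$ independently with probability $p$,
where $p=1$ or $p=(\log^2n)/\Delta\le1$. Let
$\mathrm{est}(u,v)=|N(u)\cap N(v)\cap R|/p$. Nodes $r,r'\in R$ are \textit{friends}
if $\mathrm{est}(r,r')\ge0.9\Delta$, and $r\in R$ is \textit{popular} if it has at
least $p\Delta/2$ friends. The \textit{label} of $u\in V$ is the smallest popular
$r$ with $\mathrm{est}(u,r)\ge0.6\Delta$, if one exists.

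For each label, let $A$ be the set of nodes carrying it, and form
$D=\{u:|N(u)\cap A|\ge(1-2\delta)\Delta\}$. Keep $D$ if $|A\triangle D|\le Ct$,
$\bigl||D|-\Delta\bigr|\le Ct$, and at most $Ct\Delta$ edges leave $D$. Here $C$ is
a large absolute constant.

\begin{lemma}\label{lem:decomp}
The sets kept are disjoint clusters. They contain every non-sparse node w.h.p.,
and with certainty if $p=1$.
\end{lemma}
\begin{proof}
The sets $A$ are disjoint, hence so are the sets $D$. The tests give (C1), and they
give (C2) and (C3) because $Ct\le\delta\Delta$.

Let $v$ be non-sparse and $N=N(v)$. Then $|N|\ge\Delta-3t$ and
$\sum_{u\in N}(\Delta-|N(u)\cap N|)\le3t\Delta$. In particular, at most $3t\Delta$
edges leave $N$. Call $u$ \textit{typical} if $u\in N$ and $u$ has at least
$(1-\delta)\Delta$ neighbors in $N$. Call $u$ \textit{exceptional} if it is not
typical but has at least $0.1\Delta$ neighbors in $N$. All but $O(t)$ nodes of $N$
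are typical, and $O(t)$ nodes of $G$ are exceptional. By Chernoff bounds, w.h.p.\
all estimates are within $0.01\Delta$ of the true numbers of common neighbors and,
for every such $v$, the set $R$ contains at least $p\Delta/2$ typical nodes and
fewer than $p\Delta/2$ exceptional ones.

Let $W$ be the set of popular nodes with at least $0.5\Delta$ neighbors in $N$. It
contains the typical nodes of $R$, so it is nonempty. Every friend of a node
$r\in W$ shares $0.89\Delta$ neighbors with $r$, and so has at least $0.39\Delta$
neighbors in $N$. Some friend of $r$ is therefore typical, which shows that $r$ has
at least $0.88\Delta$ neighbors in $N$. Hence, for typical $u$ and popular $r$, we
have $\mathrm{est}(u,r)\ge0.6\Delta$ exactly when $r\in W$.

All typical nodes thus receive the label $\min W$. Any node with this label has at
least $(0.59-0.12)\Delta$ neighbors in $N$, so it is typical or exceptional. The
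corresponding set $A$ therefore has $|A\triangle N|=O(t)$. Its set $D$ contains $v$
and all typical nodes, and contains only typical and exceptional nodes. So
$|D\triangle N|=O(t)$, and $D$ passes the tests.
\end{proof}

\paragraph{Step 2.} A partition of a cluster into a given number of nonempty
independent sets is \textit{balanced} if it minimizes the sum of the squares of the
class sizes. The next lemma is the only place where variant A spends extra colors.

\begin{lemma}\label{lem:split}
Let $0\le j\le\eps\Delta$. A balanced partition of a cluster $D$ into
$c=\Delta+1-j$ classes can be refined, knowing only the classes, to a thin
partition with at most $f(j)$ classes.
\end{lemma}
\begin{proof}
We may assume that some class has size at least $4$. Since $|D|<2c$, some class is
a singleton $\{u\}$. We make two observations.

First, a node in a class of size $a$ has a neighbor in every class of size at most
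$a-2$. Otherwise, moving it there would lower the sum of squares. In particular,
$u$ is adjacent to all nodes in classes of size at least $3$.

Second, $u$ has a neighbor in every other class of size at most $2$. Otherwise we
could merge $\{u\}$ into that class, raising the sum by at most $4$, and split one
node off a class of size at least $4$, lowering it by at least $6$.

Let $z=\sum(|X|-1)$, summed over the classes $X$ of size at least $3$. The two
observations give $\Delta\ge\deg(u)\ge c-1+z$, so $z\le j$. Thus at most $j/2$
classes have size at least $3$. By the first observation, a node in a class of size
at least $4$ has at least $c-j/2$ neighbors in $D$, and hence at most $3j/2$
outside $D$.

Let $b=\flr{\Delta/(75j)}\ge\Delta/(100j)$. Cut each class $X$ of size at least $4$
into $\cel{|X|/b}$ pieces of size at most $b$. At most $3jb/2\le\Delta/50$ edges
join a piece to $V\setminus D$. The number of classes grows by at most
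$z/b\le100j^2/\Delta$.
\end{proof}

For a cluster $D$ let $\sigma=|D|-(\Delta+1-K)$, and note that $\sigma\le O(t)$. If
$\sigma\le0$ we partition $D$ into singletons. If $\sigma>0$, any anti-matching of
size $\sigma$, together with singletons, is a thin partition into $\Delta+1-K$
classes. For large $\sigma$ such an anti-matching is easy to find.

\begin{lemma}\label{lem:large}
Suppose $\sigma\ge\max\{2K,1\}$. Let each node of $D$ point to a uniformly random
non-neighbor in $D$, and let each node that is pointed to retain one incoming arc.
Mark each node with a random bit, and keep the retained arcs that lead from a $0$
to a $1$. These arcs form an anti-matching, which has size at least $\sigma$ with
probability at least $1/8$.
\end{lemma}
\begin{proof}
Each node lies in at least $|D|-1-\Delta=\sigma-K\ge\sigma/2$ anti-edges. Let
$\ell(u)$ be the expected number of nodes pointing to $u$. Then
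$\sum_u\ell(u)=|D|$ and $\ell(u)\le L:=8\delta\Delta/\sigma$, where $L\ge1$. Node
$u$ is pointed to with probability at least $1-e^{-\ell(u)}\ge\ell(u)/(2L)$. The
number $X$ of retained arcs thus has mean at least $|D|/(2L)\ge60\sigma$. By
negative association its variance is at most its mean, so $X\ge30\sigma$ with
probability at least $14/15$.

The retained arcs have in- and out-degrees at most $1$, so the kept arcs are
disjoint. Given the retained arcs, the number kept has mean $X/4$ and is at most
$X$. It is therefore at least $X/8$ with probability at least $1/7$.
\end{proof}

The case $0<\sigma<2K$ remains. Variant A treats it with a kernel in the style of
Buss \cite{BG}. Call a node \textit{rich} if it lies in at least $2\sigma$
anti-edges. Choose $\sigma$ rich nodes and $2\sigma$ anti-edges at each. Also
choose $4\sigma^2$ anti-edges with no rich endpoint. In both cases take all if
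there are fewer. The chosen $O(K^2)$ anti-edges form the \textit{kernel}.

\begin{lemma}\label{lem:kernel}
If $0<\sigma<2K$, then from $|D|$ and the kernel one can compute the non-singleton
classes of a thin partition with at most $f(j)$ classes, where
$j=\min\{K,\Delta+1-\chi(G[D])\}$.
\end{lemma}
\begin{proof}
If $\sigma$ rich nodes were chosen, they can be matched greedily to distinct
further nodes. If $4\sigma^2$ anti-edges without rich endpoints were chosen, then
each meets fewer than $4\sigma$ of them, itself included. Either way the kernel
contains an anti-matching of size $\sigma$, and we are done.

Otherwise all rich nodes were chosen, and every anti-edge outside the kernel has a
rich endpoint. Let $0\le i\le\sigma$ and suppose that $G[D]$ is
$(|D|-i)$-colorable. Among the balanced partitions into $|D|-i$ classes, take one
with the fewest non-kernel pairs inside classes. Suppose there is such a pair, with
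rich endpoint $v$. The non-singleton classes cover at most $2\sigma$ nodes,
including $v$, so one of the $2\sigma$ kernel partners of $v$ is a singleton.
Moving $v$ to that singleton preserves the number of classes, does not raise the
sum of squares, and reduces the number of non-kernel pairs. This is a
contradiction.

An exhaustive search of the kernel therefore finds the largest feasible
$i\le\sigma$ and a balanced partition into $|D|-i=\Delta+1-j$ classes. Now apply
Lemma \ref{lem:split}.
\end{proof}

When $0<\sigma<2K$, variant B instead grows an anti-matching until it has size
$\sigma$ or is maximal.

\begin{lemma}\label{lem:maximal}
A maximal anti-matching of size $\mu<2K$, together with singletons, is a thin
partition with at most $0.51(\Delta+1)+0.49\,\omega$ classes.
\end{lemma}
\begin{proof}
The unmatched nodes form a clique $U$ with $|U|\ge0.9\Delta$. At most
$8\delta\Delta\mu$ anti-edges meet the matched nodes, so some $u\in U$ lies in at
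most $0.01\mu$ anti-edges. Hence $\Delta+1\ge\deg(u)+1\ge|U|+1.99\mu$. The number of
classes is $|U|+\mu\le|U|+0.51(\Delta+1-|U|)$, and $|U|\le\omega$.
\end{proof}

Since $f$ is non-increasing and $\chi(G[D])\le\chi(G)$, Step 2 ends with
\begin{equation}\label{eq:q}
q\le\begin{cases}
f(\min\{K,\ \Delta+1-\chi(G)\})&\text{in variant A},\\
\max\{\Delta+1-K,\ 0.51(\Delta+1)+0.49\,\omega\}&\text{in variant B}.
\end{cases}
\end{equation}
In both variants $(1-\eps)\Delta\le q\le\Delta+1$. The remaining steps color $G$
with $\{1,\dots,q\}$.

\paragraph{Step 3.} Contract each class to one node. Add dummy nodes to bring each
cluster to exactly $q$ nodes, and make these pairwise adjacent. A proper coloring
of the resulting simple graph $H$ gives one of $G$. In Steps 3--6, neighborhoods
refer to $H$, and ``clique'' means one of these sets of $q$ nodes. Nodes in no
clique are \textit{outer}. They are sparse in $G$ and have degree at most $\Delta$
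in $H$. A clique node has at most $\Delta/50$ \textit{external} neighbors, that is,
neighbors outside its clique. So $H$ has maximum degree at most $1.02\Delta$. It
has at most $2n$ nodes and $O(m)$ edges.

For a clique $Q$ and $u\notin Q$, let the \textit{weight} $w_Q(u)$ be the number of
neighbors of $u$ in $Q$. Put $w_Q(u)=0$ for $u\in Q$. By (C1), (C3), and thinness,
\begin{equation}\label{eq:w}
w_Q(u)\le(1-\delta)\Delta,\qquad \sum_u w_Q(u)=O(t\Delta),\qquad
\sum_Q w_Q(u)\le\Delta.
\end{equation}
Call $u$ \textit{big} for $Q$ if $w_Q(u)\ge\theta\Delta$. Two nodes are
\textit{rivals} if they are big for a common clique. By (\ref{eq:w}), each node has
$O(t)$ rivals. Two nodes are \textit{compatible} if they are neither adjacent nor
rivals. An outer node is \textit{crowded} if its degree is at least $\Delta-t/8$.

\begin{lemma}\label{lem:pairs}
The neighborhood $N$ of a crowded node $v$ contains $\Omega(t\Delta)$ compatible
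pairs.
\end{lemma}
\begin{proof}
Suppose first that $|N\cap Q|\ge\theta\Delta/2$ for some clique $Q$. By
(\ref{eq:w}), $|N\setminus Q|\ge\delta\Delta/2$. There are at least
$\theta\delta\Delta^2/4$ pairs between these two sets, and only $O(t\Delta)$ of them
are adjacent or rivals. As $\tau$ is small, at least $t\Delta$ are compatible.

Now suppose that $|N\cap Q|<\theta\Delta/2$ for all $Q$. Mark the nodes of $N$ that
lie in a clique or are big for one. A marked clique node has at most
$\theta\Delta/2+\Delta/50$ neighbors in $N$. A marked outer node has at least
$\theta\Delta/2$ neighbors outside $N$, hence at most $\Delta-\theta\Delta/2$
inside. So each marked node is compatible with at least
$\theta\Delta/2-O(t)\ge\theta\Delta/4$ nodes of $N$. If at least $t/8$ nodes are
marked, we are done.

Otherwise $x\ge\Delta-t/4$ nodes of $N$ are unmarked. They are neighbors of $v$ in
$G$, have no rivals, and span the same edges in $H$ as in $G$. Since $v$ is sparse,
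they contain at least $\binom x2-\binom\Delta2+t\Delta\ge3t\Delta/4$ compatible
pairs.
\end{proof}

\paragraph{Step 4.} Let $P_1$ consist of the first $\flr{\delta\Delta/200}$ colors
and $P_2$ of the next $\flr{\delta\Delta/200}$, and put $P=P_1\cup P_2$. In a
\textit{trial} on a node set $Z$ with palette $P_i$, each node of $Z$ independently
draws at most one color, each $x\in P_i$ having probability $1/(100\Delta)$. A node
$u$ that drew $x$ keeps it unless
\begin{itemize}
\item[(a)] a neighbor of $u$ drew $x$; or
\item[(b)] for some clique $Q$, the nodes $z\ne u$ that drew $x$ and have
$w_Q(z)\le w_Q(u)$ have total weight $\sum w_Q(z)>3\theta\Delta$.
\end{itemize}
Step 4 is a trial on all of $H$ with palette $P_1$; the palette $P_2$ is needed
only in Section \ref{sect:low}. The goal is a proper partial coloring with colors
from $P$ such that
\begin{itemize}
\item[(T1)] for each clique $Q$ and color $x$, at most $(1-0.7\delta)\Delta$ nodes
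of $Q$ have an external neighbor of color $x$;
\item[(T2)] at least $\gamma\Delta$ colors are repeated in the neighborhood of each
crowded node.
\end{itemize}
Here $\gamma$ is the constant of the next lemma, and we take $\eps\le\gamma/2$.

\begin{lemma}\label{lem:trial}
Every trial yields a proper partial coloring that satisfies (T1). There is a
constant $0<\gamma\le\tau/8$, depending only on $\tau$, such that for each crowded
$v$ with $N(v)\subseteq Z$, at least $2\gamma\Delta$ colors are kept by two
neighbors of $v$, except with negligible probability.
\end{lemma}
\begin{proof}
Rule (a) makes the coloring proper. For (T1), apply rule (b) to a node of largest
weight $w_Q$ among those that keep $x$. The total weight of the nodes that keep $x$
is then at most $(1-\delta)\Delta+3\theta\Delta=(1-0.7\delta)\Delta$.

Let $Y$ count the colors drawn by exactly two nodes of $N(v)$, these two being
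compatible. By Lemma \ref{lem:pairs},
\[\mathbf E[Y]\ge|P_i|\cdot\Omega(t\Delta)\cdot\frac1{(100\Delta)^2}
\Bigl(1-\frac1{100\Delta}\Bigr)^{\Delta}=\Omega(t).\]
The variable $Y$ depends on at most $\Delta$ draws, and each affects it by at most
$2$. By McDiarmid's inequality, $Y\ge\mathbf E[Y]/2$ except with negligible
probability.

Fix the draws in $N(v)$. Consider a color $x$ counted by $Y$, drawn by $u$ and
$u'$. Rule (a) applies to one of them with probability at most $0.03$. For rule (b)
at $u$ and a clique $Q$, the node $u'$ contributes less than $\theta\Delta$, because
it is not a rival of $u$. The contribution from outside $N(v)$ is a sum of
independent terms in $[0,w_Q(u)]$. By (\ref{eq:w}) its mean is
$O(t)\le\theta\Delta$, so its variance is $O(t\,w_Q(u))$. By Chebyshev's
inequality it exceeds $2\theta\Delta$ with probability $O(t\,w_Q(u)/\Delta^2)$.
Summing over $Q$ gives $O(\tau)$, by (\ref{eq:w}). The same holds for $u'$.

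So the event that $u$ or $u'$ gives up $x$ has probability at most $1/4$. This event
is increasing in the indicators ``$z$ drew $x$'' for $z\notin N(v)$. The events for
different colors $x$ are therefore negatively associated. By a Chernoff bound, at
least $Y/2$ of the pairs keep their color, except with probability
$e^{-\Omega(Y)}$.
\end{proof}

\paragraph{Step 5.} Let $s=\flr{\Delta^{0.1}}$ and $g=\flr{q/s}$. Split the colors
into $g$ groups by their residue modulo $g$. Each group has $s$ or $s+1$ colors, of
which at most $\delta s/50$ lie in $P$. Each clique independently draws a uniformly
random bijection from its uncolored nodes to the colors it has not used. Each of
these nodes joins the group of its image, but remains uncolored.

Call a clique node \textit{light} if it has at most $\delta\Delta/200$ external
neighbors. By (\ref{eq:w}), all but $O(t)$ nodes of each clique are light. We want
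the following.
\begin{itemize}
\item[(G1)] In each group, every clique node has at most $0.08s$ external
neighbors, and every light node has at most $\delta s/50$.
\item[(G2)] If a clique $Q$ has not used $x\in P$, then the group of $x$ contains at
least $\delta s/4$ light nodes of $Q$ with no neighbor of color $x$.
\end{itemize}

\begin{lemma}\label{lem:groups}
Assume (T1) and that only colors of $P$ have been used.
\begin{itemize}
\item[(i)] Let any set of cliques draw bijections. The probability that a given node
violates (G1) with both bounds halved is negligible. So is the probability that a
given one of these cliques violates (G2).
\item[(ii)] If all cliques have bijections satisfying (G1) and (G2), the coloring
extends to all clique nodes. Each group can be colored separately, in expected
polynomial time, from $O(n/\Delta^{0.8})$ words.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Each clique has at least $0.99\Delta$ uncolored nodes, so a node joins a given
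group with probability at most $1.1s/\Delta$. The counts in (G1) are sums of
independent hypergeometric variables, with means at most $0.022s$ and
$0.0055\,\delta s$. The halved bounds are $0.04s$ and $0.01\,\delta s$. For (G2), the
number of uncolored light nodes of $Q$ with no neighbor of color $x$ is at least
\[q-(1-0.7\delta)\Delta-O(t)-|P|\ge\delta\Delta/2.\]
The number of these in the group of $x$ is hypergeometric with mean at least
$0.49\,\delta s$. Chernoff bounds and a union bound over groups and colors finish
the proof.

(ii) Fix a group, and consider only the external edges between its nodes. Treat its
colors $x\in P$ one at a time. In each clique that has not used $x$, select
$\cel{\delta s/5}$ of the nodes given by (G2) that are still uncolored. This is
possible because at most $\delta s/50$ of them were colored in earlier iterations.
The selected nodes induce maximum degree at most $\delta s/50$. One color class of
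the coloring in Proposition \ref{prop:strong} is then an independent set with a node
in each of these cliques. Give it the color $x$.

Let $b\ge0.99s$ be the number of colors of the group outside $P$. None of them has
been used anywhere, and every clique now has exactly $b$ uncolored nodes in the
group. Since $b\ge10\cdot0.08s$, Proposition \ref{prop:strong} colors them all.
Different groups use disjoint colors, so they do not conflict.

A group has $O(sn/\Delta)$ nodes. For each we need its external neighbors in the
group and the colors of the group already on its neighbors. This takes $O(s)$ words
per node.
\end{proof}

\paragraph{Step 6.} Every color and every uncolored node independently joins one of
$g$ new groups uniformly at random. A color is \textit{available} at a node if no
neighbor has it. An uncolored node is \textit{safe} if its group has at most $2s$
colors, and the node has more available colors than uncolored neighbors in that
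group.

\begin{lemma}\label{lem:outer}
Assume (T2). Each uncolored node has more available colors than uncolored neighbors,
and is safe except with negligible probability. The safe nodes of each group can be
colored greedily, w.h.p.\ from $O(n/\Delta^{0.8})$ words.
\end{lemma}
\begin{proof}
Only outer nodes are uncolored. For such a node $v$, the number of available colors
minus the number of uncolored neighbors is at least $q-\deg(v)$ plus the number of
colors repeated in $N(v)$. Whether or not $v$ is crowded, this is at least
$(\gamma-\eps)\Delta\ge\gamma\Delta/2$. Within the group of $v$, the two counts are
binomial, with means that are at most $s+1$ and differ by $\Omega(\gamma s)$. The
number of colors in the group has mean at most $s+1$. Chernoff bounds show that $v$
is safe except with negligible probability.

Greedy coloring succeeds on the safe nodes by definition. Each safe node is
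described by $O(s)$ words. Since $n/g=\Omega(n^{0.1})$, w.h.p.\ every group has
$O(n/g)$ nodes.
\end{proof}

\begin{lemma}\label{lem:impl}
Fix $\alpha,\beta>0$, and let $\Delta\ge n^\alpha$ and $S\ge n/\Delta^{0.8}$. Suppose
that $K\le\sqrt S$ in variant A, or that $K\le S/n^\beta$ in variant B. Then w.h.p.\
\textsc{SaveCol} finds a proper $q$-coloring in $O(1)$ MapReduce rounds, with $O(S)$
memory per machine and $O(m+n\log^4n)$ in total. Variant B uses polynomial local
time.
\end{lemma}
\begin{proof}
There are polynomially many events of negligible probability, so w.h.p.\ none
occurs. Thus (T2), (G1), and (G2) hold, and all nodes in Step 6 are safe. As
$S\ge n^{0.2}$, the standard operations take $O(1)$ rounds.

In Step 1 take $p=(\log^2n)/\Delta$. W.h.p.\ each node has $O(\log^2n)$ neighbors in
$R$. We list the $O(n\log^4n)$ walks $u,r',r$ with $r',r\in R$ and count them to
obtain all nonzero values $\mathrm{est}(u,r)$ with $r\in R$. The rest of the step is
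aggregation over these values and over edges.

In Step 2 we list all anti-edges. This takes $O(m)$ words, because each cluster
spans $\Omega(\Delta^2)$ edges. The experiment of Lemma \ref{lem:large} is run
$O(\log n)$ times in parallel. In variant A, each kernel is selected by ranking and
fits on one machine.

Variant B uses the filtering method of Lattanzi et al.~\cite{LMSV}. Suppose $M>0$
anti-edges of a cluster join unmatched nodes. Sample each with probability
$\rho=\min\{1,S/M\}$, and let one machine extend the anti-matching greedily with the
sample, stopping at size $\sigma$. The new set of matched nodes is one of at most
$n^{4K}$ sets. By a union bound, w.h.p.\ each such set that meets all sampled
anti-edges meets all but $O(K\log n)/\rho$ of the $M$ anti-edges. So either we stop,
or $M$ drops by a factor $\Omega(n^\beta/\log n)$. Hence $O(1/\beta)$ iterations
suffice.

Step 3 relabels edges and adds $O(m)$ new ones. In Step 4 the weights are found by
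aggregation. Rule (b) is evaluated by sorting the nonzero weights by clique, drawn
color, and value, and taking prefix sums. The bijections of Step 5 come from sorting
by random keys. In Steps 5 and 6 each group fits on one machine, by Lemmas
\ref{lem:groups} and \ref{lem:outer}. A node is described by its neighbors in the
group and by the colors of the group on its neighbors, so these descriptions have
total size $O(m+n)$. Restarting the algorithm of Proposition \ref{prop:strong}
$O(\log n)$ times gives polynomial time w.h.p. The only other expensive computation
is the kernel search, which variant B does not use.
\end{proof}

\subsection{Coloring low-degree graphs}
\label{sect:low}

When $\Delta$ is small, events of negligible probability do occur. They are rare
enough that their surroundings fit at one node, which can repair them. That a
repair exists will follow from the Lov\'asz Local Lemma: events of probability at
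most $\pi$, each mutually independent of all but $d$ of the others, can all be
avoided if $e\pi(d+1)\le1$. In our applications $\pi$ is negligible and
$d=\Delta^{O(1)}$, because each event depends only on random choices within constant
distance.

\begin{lemma}\label{lem:low}
There is a constant $\alpha_0>0$ such that, if $\Delta_0\le\Delta\le n^{\alpha_0}$,
then for either variant and any $K\le\eps\Delta$, a proper $q$-coloring with $q$ as
in (\ref{eq:q}) can be found w.h.p.\ in $O(1)$ rounds on the Congested Clique.
\end{lemma}
\begin{proof}
All radii below are absolute constants, so the corresponding balls have descriptions
of $\Delta^{O(1)}$ words. For small $\alpha_0$, Lenzen's theorem lets each node learn
its ball in $O(1)$ rounds, even with $O(\log n)$ independent copies of all random
choices. We run Step 1 with $p=1$. One node of each cluster then learns the cluster,
performs Step 2 locally, and acts for the nodes of its clique. Clusters have diameter
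at most $2$, so balls of constant radius in $H$ can be learned as well.

In each of Steps 4--6 we shall \textit{flag} some nodes, each with negligible
probability. The balls around the flagged nodes then have expected total size at
most $n/2$ words, as $\Delta_0$ is large. We make the random choices of the step in
$O(\log n)$ independent copies, and node $i$ adds up the sizes for copy $i$. By
Markov's inequality, w.h.p.\ some copy has total size at most $n$. We adopt that copy
and send its balls to one node. This node finds the repair described below by
exhaustive search and announces it.

\textit{Step 4.} Flag each crowded node with fewer than $2\gamma\Delta$ repeated
colors. Let $Z$ be the union of the neighborhoods of the flagged nodes. Consider a
second trial, on $Z$ with palette $P_2$, whose kept colors overwrite the old ones.
The palettes are disjoint, so the result is always proper and satisfies (T1). A
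flagged node violates (T2) with negligible probability, by Lemma \ref{lem:trial}. An
unflagged crowded node has at least $2\gamma\Delta$ disjoint monochromatic pairs of
neighbors, in distinct colors. A pair can be destroyed only if one of its nodes
draws a color in the second trial. This happens independently for different pairs,
with probability below $1/4$. So this node, too, violates (T2) with negligible
probability. By the Local Lemma, some outcome satisfies (T2) everywhere.

\textit{Step 5.} Flag each clique, with all its nodes, that violates (G2) or contains
an external neighbor of a node violating the halved bounds of (G1). Discard the
bijections of the flagged cliques. The remaining cliques then respect the halved
bounds at every node. By Lemma \ref{lem:groups}(i) and the Local Lemma, the flagged
cliques have new bijections that satisfy (G2) and, counted on their own, respect the
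halved bounds at every node. Adding the two counts gives (G1). The $g\le n$ groups
are sent to distinct nodes and colored by Lemma \ref{lem:groups}(ii).

\textit{Step 6.} One node draws the groups of the colors for all copies and makes
these $O(\Delta\log n)$ words known to everyone. Flag the unsafe nodes. The safe
nodes are colored at one node per group. The flagged nodes are colored greedily
afterwards, which is possible by the first assertion of Lemma \ref{lem:outer}.
\end{proof}

The two degree ranges together give our main theorem.

\begin{theorem}\label{thm:cc}
There is an absolute constant $\eps>0$ for which the following colorings of any
$n$-node graph $G$ of maximum degree $\Delta\ge1$ can be computed w.h.p.\ in $O(1)$
rounds on the Congested Clique. Let $k=\Delta+1-\chi(G)$.
\begin{itemize}
\item[(i)] A proper coloring with at most $\Delta+1-j+\flr{100j^2/\Delta}$ colors,
where $j=\min\{k,\flr{\eps\Delta},\flr{\sqrt n}\}$. It has
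$\chi(G)+O(k^2/\Delta)$ colors if $k\le\sqrt n$, and it is optimal if
$k<\sqrt\Delta/10$.
\item[(ii)] For any fixed $\beta>0$, a proper coloring with at most
\[\max\{\Delta+1-K,\ 0.51(\Delta+1)+0.49\,\omega(G)\}\]
colors, where $K=\min\{\flr{\eps\Delta},\flr{n^{1-\beta}}\}$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\Delta\le\eps^{-2}$ in (i), or $\Delta<\Delta_0$ in (ii), then $G$ has $O(n)$
edges and one node colors it optimally. This suffices for (ii) because then $K=0$.

Otherwise run variant A with $K=\min\{\flr{\eps\Delta},\flr{\sqrt n}\}$ for (i), and
variant B with the stated $K$ for (ii). If $\Delta\le n^{\alpha_0}$, apply Lemma
\ref{lem:low}. If not, apply Lemma \ref{lem:impl} with $S=n$ and simulate the
machines on the Congested Clique. The numbers of colors are given by (\ref{eq:q}).

For the remaining claims in (i), let $k\le\sqrt n$. If $k\le\eps\Delta$, then $j=k$
and we use at most $\chi(G)+\flr{100k^2/\Delta}$ colors. This covers
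$k<\sqrt\Delta/10$, since $\Delta>\eps^{-2}$. If $k>\eps\Delta$, we use at most
$\Delta+1=\chi(G)+k\le\chi(G)+k^2/(\eps\Delta)$ colors.
\end{proof}

Variant A chooses the number of colors from the chromatic numbers of the clusters
alone. For any such rule the term $k^2/\Delta$ has the right order, as the next
construction shows. It is not a lower bound for general Congested Clique algorithms.

\begin{proposition}\label{prop:tight}
For $5\sqrt\Delta\le j\le\eps\Delta$ there is a graph of maximum degree at most
$\Delta$ that is partitioned into $(\Delta+1-j)$-colorable clusters and has chromatic
number greater than $\Delta+1-j+j^2/(88\Delta)$.
\end{proposition}
\begin{proof}
Let $c=\Delta+1-j$, $r=\cel{10\Delta/j}$, and $h=\flr{j/(2r)}\ge j^2/(44\Delta)$. Take
$\cel{3\Delta/h}$ copies of the complete $c$-partite graph with $h$ \textit{large}
parts of size $r$ and $c-h$ singleton parts. Degrees inside a copy are at most
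$\Delta-j/2$, and there are between $3\Delta$ and $4\Delta$ large parts in all. Join
every two large parts in different copies by one edge, spreading these edges evenly
within each part. A node gains at most $\cel{4\Delta/r}\le j/2$ edges, and each copy
is a cluster.

The parts of one copy receive disjoint sets of colors. With at most $c+h/2$ colors,
at least half of the large parts of each copy are therefore monochromatic. These
parts number at least $3\Delta/2$ and must have distinct colors, which is impossible.
\end{proof}

\section{Coloring in the MapReduce Framework}

As in \cite{HP,LMSV}, we consider non-sparse inputs. Their maximum degree is
polynomial in $n$, so the repairs of Section \ref{sect:low} are not needed.

\begin{theorem}\label{thm:mr}
Fix $\alpha,\beta>0$. Let $G$ have $m\ge n^{1+\alpha}$ edges, and let
$n/\Delta^{0.8}\le S\le m$. With $O(m/S)$ machines of memory $O(S)$, the following
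can be computed w.h.p.\ in $O(1)$ MapReduce rounds.
\begin{itemize}
\item[(i)] With unlimited local time, a proper coloring with at most
$\Delta+1-j+\flr{100j^2/\Delta}$ colors, where
$j=\min\{\Delta+1-\chi(G),\flr{\eps\Delta},\flr{\sqrt S}\}$.
\item[(ii)] With polynomial local time, a proper coloring with at most
\[\max\{\Delta+1-K,\ 0.51(\Delta+1)+0.49\,\omega(G)\}\]
colors, where $K=\min\{\flr{\eps\Delta},\flr{S/n^\beta}\}$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $\Delta\ge2m/n\ge n^\alpha$ and $n\log^4n=O(m)$. Apply Lemma \ref{lem:impl}
and (\ref{eq:q}), taking $K=\min\{\flr{\eps\Delta},\flr{\sqrt S}\}$ in part (i).
\end{proof}

The theorem allows $S=n^{1-0.8\alpha}$. On non-sparse graphs it therefore reaches the
regime of memory polynomially below $n$ that Hegeman and Pemmaraju \cite{HP} asked
about for $O(\Delta)$ colors. Taking instead $S=n^{1+\beta}$ with $\beta<\alpha$
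removes the dependence of $K$ on the memory.

\begin{corollary}
For fixed $\alpha>0$ and graphs with at least $n^{1+\alpha}$ edges, finding a proper
coloring with at most
$\max\{\Delta+1-\flr{\eps\Delta},\ 0.51(\Delta+1)+0.49\,\omega\}$ colors is in
$\mathcal{MRC}^0$.
\end{corollary}

\section{Conclusions}

For deficits $k\le\sqrt n$, the Congested Clique can save all but $O(k^2/\Delta)$ of
the $k$ colors in constant time. The restriction $k\le\sqrt n$ comes only from
placing a kernel on one node. Can it be lifted? By Proposition \ref{prop:tight},
improving the order of the additive term would require looking at more than one
cluster at a time. We do not know whether all-to-all communication makes this
possible in constant time.

Our algorithms are randomized, and we have not optimized the constants $100$ and
$\eps$. Constant-round $O(\Delta)$-coloring of sparse graphs with $n^{1-\Omega(1)}$
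memory per machine is not settled by this work.

\begin{thebibliography}{99}
\bibitem{Alon} N.~Alon. The strong chromatic number of a graph.
\textit{Random Structures \& Algorithms} 3, 1992.
\bibitem{AA} N.~Alon, S.~Assadi. Palette sparsification beyond $(\Delta+1)$ vertex
coloring. RANDOM 2020.
\bibitem{ACK} S.~Assadi, Y.~Chen, S.~Khanna. Sublinear algorithms for $(\Delta+1)$
vertex coloring. SODA 2019.
\bibitem{BE} \'E.~Bamas, L.~Esperet. Distributed coloring of graphs with an optimal
number of colors. STACS 2019.
\bibitem{BDH} S.~Behnezhad, M.~Derakhshan, M.~Hajiaghayi. Semi-MapReduce meets
Congested Clique. arXiv:1802.10297, 2018.
\bibitem{BCG} S.~K.~Bera, A.~Chakrabarti, P.~Ghosh. Graph coloring via degeneracy in
streaming and other space-conscious models. ICALP 2020.
\bibitem{BG} J.~F.~Buss, J.~Goldsmith. Nondeterminism within P.
\textit{SIAM J. Comput.} 22, 1993.
\bibitem{CFGUZ} Y.-J.~Chang, M.~Fischer, M.~Ghaffari, J.~Uitto, Y.~Zheng. The
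complexity of $(\Delta+1)$ coloring in Congested Clique, massively parallel
computation, and centralized local computation. PODC 2019.
\bibitem{CCDM} S.~Coy, A.~Czumaj, P.~Davies, G.~Mishra. Optimal (degree+1)-coloring
in Congested Clique. ICALP 2023.
\bibitem{CDP} A.~Czumaj, P.~Davies, M.~Parter. Simple, deterministic, constant-round
coloring in the Congested Clique. PODC 2020.
\bibitem{DR} D.~Dubhashi, D.~Ranjan. Balls and bins: a study in negative dependence.
\textit{Random Structures \& Algorithms} 13, 1998.
\bibitem{EHK} T.~Emden-Weinert, S.~Hougardy, B.~Kreuter. Uniquely colourable graphs
and the hardness of colouring graphs of large girth.
\textit{Combin. Probab. Comput.} 7, 1998.
\bibitem{FHM} M.~Fischer, M.~M.~Halld\'orsson, Y.~Maus. Fast distributed Brooks'
theorem. SODA 2023.
\bibitem{FH} M.~Flin, M.~M.~Halld\'orsson. Beyond Brooks: $(\Delta-1)$-coloring in
semi-streaming. ICALP 2026.
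\bibitem{FHJM} M.~Flin, M.~M.~Halld\'orsson, M.~Jakob, Y.~Maus. Sublogarithmic
distributed vertex coloring with optimal number of colors. arXiv:2603.28637, 2026.
\bibitem{GSZ} M.~T.~Goodrich, N.~Sitchinava, Q.~Zhang. Sorting, searching, and
simulation in the MapReduce framework. ISAAC 2011.
\bibitem{HS} D.~G.~Harris, A.~Srinivasan. A constructive Lov\'asz Local Lemma for
permutations. \textit{Theory of Computing} 13, 2017.
\bibitem{Haxell} P.~E.~Haxell. On the strong chromatic number.
\textit{Combin. Probab. Comput.} 13, 2004.
\bibitem{HP} J.~W.~Hegeman, S.~V.~Pemmaraju. Lessons from the Congested Clique
applied to MapReduce. SIROCCO 2014.
\bibitem{KSV} H.~Karloff, S.~Suri, S.~Vassilvitskii. A model of computation for
MapReduce. SODA 2010.
\bibitem{KR} A.~D.~King, B.~Reed. A short proof that $\chi$ can be bounded $\epsilon$
away from $\Delta+1$ toward $\omega$. \textit{J. Graph Theory} 81, 2016.
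\bibitem{LMSV} S.~Lattanzi, B.~Moseley, S.~Suri, S.~Vassilvitskii. Filtering: a method
for solving graph problems in MapReduce. SPAA 2011.
\bibitem{Lenzen} C.~Lenzen. Optimal deterministic routing and sorting on the Congested
Clique. PODC 2013.
\bibitem{MR} M.~Molloy, B.~Reed. Colouring graphs when the number of colours is almost
the maximum degree. \textit{J. Combin. Theory Ser. B} 109, 2014.
\bibitem{Reed} B.~Reed. $\omega$, $\Delta$, and $\chi$. \textit{J. Graph Theory} 27,
1998.
\end{thebibliography}
\end{document}
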